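# A dichotomy for the global complexity of relaxed cocoercive equations with a prescribed spectral set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb C\setminus\{0\}$ be compact, symmetric about the real axis and with nonempty interior, and suppose that each real half-axis meeting $K$ meets its interior. We study equations $Ax=0$ in which $A$ is $C^1$ and every derivative $A'(x)$ has $K$ as an $M$-spectral set. No modulus of continuity of $A'$ is prescribed. Such mappings are Lipschitz continuous and relaxed cocoercive. If $A$ is affine and $K$ does not separate $0$ from $\infty$, then $O(\log M)$ evaluations halve the distance to the solution. For nonlinear $A$ and $M\ge M_0(K)$ we prove a dichotomy. If $K$ meets both real half-axes, no number of evaluations independent of the dimension suffices. Otherwise the optimal number lies between $\exp(M^\alpha)$ and $M^{O(M)}$, where $\alpha>0$ is absolute. The lower bounds hold for randomized methods that use values of $A$, and for deterministic methods that use all its derivatives.

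## 1. Introduction and preliminaries

Convergence proofs for variational inequalities usually start from an inequality that compares the values of a mapping at two points. Convergence proofs for linear equations usually start from the location of the spectrum, and they reach far beyond monotonicity. This paper asks how much of the second theory survives for nonlinear mappings.

Throughout, $H$ is a real Hilbert space. We treat the variational inequality over the whole of $H$, which is the equation
$$Ax=0.\tag{1.1}$$
Remark 2.1 explains why we impose no constraint. The following notions are used.

(a) A mapping $A$ is *relaxed $(\mu,\nu)$-cocoercive* if
$$\langle Ax-Ay,x-y\rangle\ge-\mu\|Ax-Ay\|^2+\nu\|x-y\|^2,\qquad\forall x,y\in H.$$

(b) A compact set $K\subset\mathbb C$ is an *$M$-spectral set* for a linear operator $J$ if it contains the spectrum of $J$ and $\|f(J)\|\le M\max_K|f|$ for all rational $f$ with poles off $K$. This holds when $J=PDP^{-1}$, where $D$ is normal with spectrum in $K$ and $\|P\|\|P^{-1}\|\le M$.

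(c) A compact set $K\subset\mathbb C\setminus\{0\}$ is *admissible* if it is symmetric about $\mathbb R$, has nonempty interior, and each of the half-axes $(0,\infty)$, $(-\infty,0)$ that meets $K$ also meets its interior.

(d) $\mathcal A(K,M)$ is the class of $C^1$ mappings $A:H\to H$ such that $K$ is an $M$-spectral set for every $A'(x)$.

Qin, Kang, Su and Shang [13] obtained strong convergence of a viscosity scheme for relaxed $(\mu,\nu)$-cocoercive, $L$-Lipschitz mappings. Their step-size condition requires $\nu>\mu L^2$, which makes $A$ strongly monotone. Later methods allow nonmonotone mappings under a restriction such as $\mu L<1$; see [1].

One may hope to replace such restrictions by spectral information. By Lemma 1.1 below, each $A\in\mathcal A(K,M)$ has a unique zero $x^*$ and satisfies $\|Ax-Ay\|\ge m\|x-y\|$ with $m=\operatorname{dist}(0,K)/M$. Hence it is relaxed $(2/m,m)$-cocoercive. It is also Lipschitz continuous, but it need not be monotone.

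For affine mappings $Ax=Jx-b$ the hope is justified. If $K$ does not separate $0$ from $\infty$, Runge's theorem gives a real polynomial $q$ with $|1-zq(z)|\le1/2$ on $K$. The iteration
$$x_{n+1}=x_n-q(J)Ax_n,\qquad n\ge0,$$
then satisfies $\|x_n-x^*\|\le M2^{-n}\|x_0-x^*\|$ in every dimension. The optimal rates are given by potential theory [6].

Azizian et al. [2] carried this theory of spectral shapes to nonlinear vector fields, with guarantees that are local. The counterexamples to the Kalman and Markus–Yamabe conjectures [3, 5] show that a particular dynamical system can fail to converge globally although all its linearizations are stable. They do not rule out a better method. We consider all methods, in two models.

(1) A *randomized method* chooses points adaptively, using arbitrary measurable rules and random choices, and receives the value of $A$ at each point.

(2) A *germ method* is deterministic and receives the germ of $A$ at each point, hence all derivatives that exist there. Newton-type methods belong to this class. For contractions, methods using higher derivatives are studied in [9].

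A method *succeeds* if its output $y$ satisfies $\|y-x^*\|\le\frac12\|x^*\|$. Let $N(K,M)$ be the least $N$ such that, for every $d$, some randomized method with at most $N$ queries succeeds with probability at least $2/3$ on every $A\in\mathcal A(K,M)$ on $\mathbb R^d$. Define $N^g(K,M)$ likewise for germ methods. For admissible $K$ and $M\ge M_0(K)$, Theorem 2.1 supplies the last column of this table.

| Position of $K$ | Affine mappings | Nonlinear mappings |
|---|---|---|
| misses a real half-axis | $O(\log M)$ | between $\exp(M^\alpha)$ and $M^{O(M)}$ |
| meets both half-axes, without separating $0$ from $\infty$ | $O(\log M)$ | no dimension-free bound |

The real axis is special for a simple reason. If $t>0$ and $-t\notin K$, Lemma 1.1 gives $\|Ax-Ay+t(x-y)\|\ge m_t\|x-y\|$ for some $m_t>0$. This is inequality (a) with $\mu=1/(2t)$ and $\nu=(m_t^2-t^2)/(2t)$, where $\nu$ may be negative. Non-real points outside $K$ give no comparable protection. We show that arbitrarily small oscillations can move a non-real eigenvalue through hyperbolic distance $\rho$, at the price of a factor $e^{O(\rho)}$ in $M$.

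The oscillations come from convex integration [8, 15]. Lemma 1.3 is a form of the iterated convex hull construction of that theory, and we include a direct proof. We also use Nemirovsky's resisting oracle [11], a reduction to block Krylov spaces in the spirit of [4], John's logarithmic twist [10], and nested parameter continuation [7]. To our knowledge, Lemmas 1.4 and 1.5, Theorem 2.2 and the resulting lower bounds are new.

We begin with two classical results.

**Lemma 1.1** (Hadamard–Lévy; see [12]). *Let $F:H\to H$ be $C^1$, with $F'(x)$ invertible and $\|F'(x)^{-1}\|\le1/m$ for all $x$. Then $F$ is a diffeomorphism onto $H$, and $\|Fx-Fy\|\ge m\|x-y\|$.*

**Lemma 1.2** (Bernstein). *A polynomial $f$ of degree at most $n$ satisfies*
$$\max_{|z|=1}|f'|\le n\max_{|z|=1}|f|,\qquad |f(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^n\max_{[-1,1]}|f|\quad(\zeta\in\mathbb C).$$

Put $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *smooth laminate with barycenter $\bar J$* is a family of real $d\times d$ matrices
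$$J(s)=\bar J+\sum_{k=1}^{l}\gamma_k(s_1,\dots,s_k)\,v_k(s_1,\dots,s_{k-1})^{T},\qquad s\in\mathbb T^l,$$
where $\gamma_k$ and $v_k$ are smooth and $\mathbb R^d$-valued, and $\gamma_k$ has mean zero in $s_k$. A direct sum of smooth laminates, taken with separate parameters, is a smooth laminate.

**Lemma 1.3.** *For every smooth laminate and every $\varepsilon>0$ there is a smooth $p:\mathbb R^d\to\mathbb R^d$ with $\sup\|p\|\le\varepsilon$ such that each $\bar J+p'(x)$ is within $\varepsilon$ of some $J(s)$.*

**Proof.** All functions of $x$ below are smooth and $2\pi$-periodic in each coordinate, apart from the linear phases $\theta_j(x)$. We claim that, given $v(x)$ and $\gamma(x,s)$ with mean zero in $s\in\mathbb T$, there are $p(x)$ and a real function $\sigma(x)$ for which
$$p(x)\qquad\text{and}\qquad p'(x)-\gamma(x,\sigma(x))v(x)^T$$
are uniformly as small as we wish. The lemma follows by applying the claim for $k=1,\dots,l$ to $\gamma_k(\sigma_1(x),\dots,\sigma_{k-1}(x),s)$ and $v_k(\sigma_1(x),\dots,\sigma_{k-1}(x))$, and adding the resulting maps.

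Fix $\eta>0$. Take a periodic partition of unity $\chi_1,\dots,\chi_r$, with at most $2^d$ of its members nonzero at any point, and vectors $a_j\in\mathbb Q^d$ with $\|v-a_j\|\le\eta$ on $\operatorname{supp}\chi_j$. For $\theta\in\mathbb T^r$ set
$$u(x,\theta)=\gamma\Big(x,\ R\sum_j\chi_j(x)\cos\theta_j\Big).$$
Let $\phi(t)$ be the mean of $e^{it\cos\theta}$ over $\mathbb T$. Then $|\phi|\le1$, and $\phi(t)\to0$ as $|t|\to\infty$. Expanding $\gamma$ in a Fourier series in $s$, we see that the mean of $u$ over $\theta$ is
$$\bar u(x)=\sum_{k\ne0}\hat\gamma_k(x)\prod_j\phi(kR\chi_j(x)).$$
Since $\max_j\chi_j(x)\ge1/r$, we can fix $R$ so large that $\|\bar u\|\le\eta$ everywhere.

Let $E_j$ denote averaging over $\theta_{j+1},\dots,\theta_r$, and put $u_j=E_ju-E_{j-1}u$. Then $u_j$ has mean zero in $\theta_j$, is bounded by $2\sup\|\gamma\|$, and vanishes where $\chi_j(x)=0$. Its primitive $U_j=\int_0^{\theta_j}u_j$ is periodic in $\theta_j$.

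Choose $\lambda_1,\dots,\lambda_r$ successively, with $\lambda_ja_j\in\mathbb Z^d$, and put
$$\theta_j(x)=\lambda_j\langle a_j,x\rangle,\qquad p_j(x)=\lambda_j^{-1}U_j(x,\theta_1(x),\dots,\theta_j(x)).$$
We have $p_j=O(1/\lambda_j)$ and $p_j'=u_ja_j^T+O(1/\lambda_j)$, with constants independent of $\lambda_j$. Take each $\lambda_j$ so large that these errors are at most $\eta/r$. Since $\sum_ju_j=u-\bar u$,
$$\Big\|\sum_ju_ja_j^T-uv^T\Big\|\le\eta\big(\sup\|v\|+2^{d+1}\sup\|\gamma\|\big).$$
Thus $p=\sum_jp_j$ and $\sigma(x)=R\sum_j\chi_j(x)\cos\theta_j(x)$ prove the claim. ∎

Let $\varrho$ be the hyperbolic distance on the upper half-plane $\mathbb H$, with line element $|dz|/\operatorname{Im}z$, and let $B(c,\delta)$ be the open hyperbolic disc. For $\mathbf z=(z_1,\dots,z_n)\in\mathbb C^n$, let $D(\mathbf z)$ be coordinatewise multiplication by $\mathbf z$ on $\mathbb C^n=\mathbb R^{2n}$. It is a real normal matrix with eigenvalues $z_j,\bar z_j$.

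**Lemma 1.4.** *For each $\delta\in(0,1]$ there are $n=n_\delta\ge2$ and $b_\delta\ge1$ with the following property. For every $c\in\mathbb H$ there are $\mathbf h\in B(c,\delta)^{n-1}$ and smooth functions $\mathbf z(w,\tau)\in B(c,\delta)^n$, $P(w,\tau)$, $\gamma(w,\tau)$, $v(w)$, defined for $2<\varrho(w,c)<4$ and $\tau\in\mathbb T$, such that*
$$D(w,\mathbf h)+\gamma v^T=PD(\mathbf z)P^{-1},\qquad\int_{\mathbb T}\gamma\,d\tau=0,\qquad\|P^{\pm1}\|\le b_\delta.\tag{1.2}$$

**Proof.** The maps $z\mapsto a+bz$, with $a\in\mathbb R$ and $b>0$, are isometries that act transitively on $\mathbb H$. They transform (1.2) without changing $P$. We may therefore take $c=i$. Write
$$B=B(i,\delta),\quad Y=\{w:2\le\varrho(w,i)\le4\},\quad q_z(t)=(t-z)(t-\bar z),\quad q_{\mathbf z}=\prod_jq_{z_j}.$$

First, we show that for some $n$,
$$q_w(t)(t^2+1)^{n-1}\in\operatorname{conv}\{q_z^n:z\in B\},\qquad\forall w\in Y.\tag{1.3}$$
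Let $\omega(z)=(z-i)/(z+i)$. For real $t$ write $\omega(t)=e^{i\psi}$. Then
$$q_z(t)=\tfrac14|z+i|^2(t^2+1)\,|e^{i\psi}-\omega(z)|^2.$$
Hence $q_w(t)$ is a positive multiple of $(t^2+1)\big(1-k_w\cos(\psi-\psi_w)\big)$, where $\psi_w=\arg\omega(w)$ and $k_w=2|\omega(w)|/(1+|\omega(w)|^2)$. Note that $\max_Yk_w<1$.

Choose $r>0$ so small that all points $z_\varphi=\omega^{-1}(re^{i\varphi})$ lie in $B$. Then $q_{z_\varphi}(t)^n$ is a positive multiple of $(t^2+1)^nF_n(\psi-\varphi)$, where $F_n$ is the probability density on $\mathbb T$ proportional to $|1-re^{i\psi}|^{2n}$. This density is even and concentrates at $\pi$ as $n\to\infty$. Therefore $\lambda_n=-\int F_n(\psi)\cos\psi\,d\psi\to1$. Fix $n\ge2$ with $\lambda_n>\max_Yk_w$. The weight in the identity
$$\int_{\mathbb T}F_n(\psi-\varphi)\Big(1+\frac{k_w}{\lambda_n}\cos(\varphi-\psi_w)\Big)d\varphi=1-k_w\cos(\psi-\psi_w)$$
is positive. So $q_w(t)(t^2+1)^{n-1}$ is an integral of the polynomials $q_{z_\varphi}^n$ against a positive measure. Comparing leading coefficients shows that this measure has mass one, which proves (1.3).

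Next, we pass to simple roots. Let $X\subset B^n$ be the set of tuples with distinct entries. It is open and connected, because it is obtained from $B^n$ by removing finitely many complex hyperplanes. In the space of real monic polynomials of degree $2n$, the sets $\{q_{\mathbf z}:\mathbf z\in X\}$ and $\{q_{\mathbf z}:\mathbf z\in B^n\}$ are open and have the same closure. They therefore have the same convex hull, and this hull is open.

By (1.3) and compactness, there is $\mathbf h\in B^{n-1}$, with distinct entries close to $i$, such that this hull contains $q_{(w,\mathbf h)}$ for all $w\in Y$. By compactness again, these polynomials lie in the interior of the convex hull of finitely many $q_{\mathbf z}$ with $\mathbf z\in X$. Let $\mathbf z_0:\mathbb T\to X$ be a smooth loop through these finitely many tuples.

Identify polynomials of degree less than $2n$ with their coefficient vectors. For $w\in Y$ the function
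$$\xi\mapsto\int_{\mathbb T}\exp\langle\xi,\ q_{\mathbf z_0(\sigma)}-q_{(w,\mathbf h)}\rangle\,d\sigma$$
is coercive and has positive definite Hessian. Its minimizer depends smoothly on $w$. At the minimizer, the normalized integrand is a positive probability density under which $q_{\mathbf z_0(\sigma)}$ has mean $q_{(w,\mathbf h)}$. Reparametrizing the loop by the distribution function of this density gives a smooth $\mathbf z(w,\tau)\in X$ with
$$\frac1{2\pi}\int_{\mathbb T}q_{\mathbf z(w,\tau)}\,d\tau=q_{(w,\mathbf h)}.\tag{1.4}$$

Finally, we use pole placement for companion matrices. On real polynomials $f$ of degree less than $2n$, let $\ell(f)$ be the coefficient of $t^{2n-1}$, and put
$$C_{\mathbf z}f=tf-\ell(f)q_{\mathbf z},\qquad V_{\mathbf z}f=(f(z_1),\dots,f(z_n)).$$
If the $z_j\in\mathbb H$ are distinct, then $V_{\mathbf z}$ is a real-linear isomorphism and $V_{\mathbf z}C_{\mathbf z}=D(\mathbf z)V_{\mathbf z}$. Since $Y\cap B=\emptyset$, this also applies to $V=V_{(w,\mathbf h)}$. Thus
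$$VC_{\mathbf z}V^{-1}=D(w,\mathbf h)+\big(V(q_{(w,\mathbf h)}-q_{\mathbf z})\big)\big(\ell V^{-1}\big).$$
Take $\gamma=V(q_{(w,\mathbf h)}-q_{\mathbf z})$, $v^T=\ell V^{-1}$ and $P=VV_{\mathbf z}^{-1}$. The mean of $\gamma$ vanishes by (1.4), and $P^{\pm1}$ are bounded on the compact set $Y\times\mathbb T$. ∎

Call a point $w$ *$(\delta,\rho)$-near $K$* if either $w\in\operatorname{int}K$, or $w\in\mathbb H$ and there is $c\in\mathbb H$ with $B(c,\delta)\subset K$ and $\varrho(w,c)\le\rho$.

**Lemma 1.5.** *There are an absolute constant $\beta\ge1$ and constants $c_\delta\ge2$, for $0<\delta\le1$, such that the following holds with*
$$\Lambda=c_\delta e^{\beta\rho}.$$
*If $w_1,\dots,w_l$ are $(\delta,\rho)$-near $K$, there is a smooth laminate in dimension at most $\Lambda l$ with these properties:*

- *its barycenter is $D(w_1,\dots,w_l)\oplus J_1$, where $J_1$ is invertible (possibly of size zero);*
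- *each of its values has the form $PDP^{-1}$, where $D$ is normal with spectrum in $\operatorname{int}K$ and $\|P^{\pm1}\|\le\sqrt\Lambda$.*

**Proof.** By taking direct sums, we may consider a single point $w$. If $w\in\operatorname{int}K$, a constant laminate will do. Otherwise choose $w=a_0,a_1,\dots,a_k=c$ with $\varrho(a_j,a_{j+1})=3$ and $2\le k\le\rho/3+2$. To do so, follow the geodesic toward $c$ until less than $3$ remains, and finish along two sides of an isosceles triangle. Put $\delta_j=1$ for $j<k$, and $\delta_k=\delta$.

We construct laminates
$$J^j(s)=P_j(s)D(\mathbf z^j(s))P_j(s)^{-1},$$
with $P_j$ and $\mathbf z^j$ smooth and all entries of $\mathbf z^j$ in $B(a_j,\delta_j)$. Start with $J^0=D(w)$.

Suppose that $\mathbf z^j=(z_1,\dots,z_m)$. Apply Lemma 1.4 with center $a_{j+1}$ and radius $\delta_{j+1}$, and adjoin to $J^j$ $m$ copies of the constant block $D(\mathbf h)$. The enlarged laminate equals
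$$\tilde P\Big(\bigoplus_{i=1}^mD(z_i(s),\mathbf h)\Big)\tilde P^{-1},\qquad\tilde P=(P_j\oplus I)\Pi,$$
where $\Pi$ is a fixed permutation matrix. Since $2<\varrho(z_i(s),a_{j+1})<4$, we can replace the $i$th block by the left side of (1.2), with $w=z_i(s)$ and a new parameter $\tau_i$.

Each replacement adds a term of rank at most one. Its row factor depends only on $s$, and its column factor has mean zero in $\tau_i$. The result $J^{j+1}$ is therefore a smooth laminate of the required form, and its barycenter has only acquired the invertible blocks $D(\mathbf h)$.

After $k$ steps the dimension is $2n_1^{k-1}n_\delta$, and $\|P_k^{\pm1}\|\le b_1^{k-1}b_\delta$. Since $k\le\rho/3+2$, the lemma follows. ∎

The next lemma provides sets on which polynomials of very high degree cannot be small relative to their value at $0$. For even $k\ge2$ and $R\ge2$ put
$$Z(k,R)=\{e^{i\varphi}:1/k\le|\varphi|\le\pi-1/k\}\cup\{\pm re^{\pm i/k}:1\le r\le R\},$$
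with all four choices of signs.

**Lemma 1.6.** *Every polynomial $f$ of degree $n\le R^k/100$ satisfies $|f(0)|\le1.07\max_{Z(k,R)}|f|$.*

**Proof.** Assume that the maximum is $1$. Let $\Delta$ be the union of the closed unit disc and the two wedges $\{\pm re^{i\varphi}:0\le r\le R,\ |\varphi|\le1/k\}$. Its boundary consists of $Z(k,R)$ and two arcs of radius $R$.

The affine map taking $[R/2,R]e^{i/k}$ to $[-1,1]$ takes the right arc into $\{|\zeta|\le5\}$. Lemma 1.2 gives $\log|f|\le3n$ on this arc, and the same argument applies to the left one.

The harmonic function $1+\operatorname{Re}z^k$ is nonnegative on $\Delta$, and on both arcs it is at least $R^k\cos1>R^k/2$. By the maximum principle, $\log|f(z)|\le6nR^{-k}(1+\operatorname{Re}z^k)$ on $\Delta$. Hence $|f(0)|\le e^{0.06}<1.07$. ∎

The last lemma is the continuation argument behind our upper bounds.

**Lemma 1.7.** *Let $L,S\ge1$. Let $A:H\to H$ be $C^1$, with*
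$$\|A'(x)\|\le L,\qquad\|(A'(x)+tI)^{-1}\|\le\frac S{1+t},\qquad\forall x\in H,\ t\ge0.$$
*There is an iteration, with coefficients depending only on $L$ and $S$, that uses $(2L)^{O(S)}$ evaluations of $A$ per step and satisfies $\|x_n-x^*\|\le LS\,8^{-n}\|x_0-x^*\|$.*

**Proof.** Put $t_j=(1+1/(5S))^j-1$ and $\Delta_j=t_{j+1}-t_j$. Let $k=O(S\log2L)$ be the first index with $t_k\ge8L$. Define $\Phi_k(x,y)=(y-Ax)/t_k$ and, for $j<k$,
$$x'=\Phi_{j+1}(x,y+\Delta_jx),\qquad\Phi_j(x,y)=\Phi_{j+1}(x',y+\Delta_jx').$$
We show by downward induction that replacing $x$ by $\Phi_j(x,y)$ divides $r_j(x,y)=\|Ax+t_jx-y\|$ by at least $8$.

For $j=k$, the new residual is $\|A\Phi_k(x,y)-Ax\|\le Lr_k(x,y)/t_k$.

For $j<k$, put $r=r_j(x,y)=r_{j+1}(x,y+\Delta_jx)$. By Lemma 1.1, the mapping $A+t_{j+1}I$ expands distances by a factor of at least $5\Delta_j$. The induction hypothesis therefore gives $5\Delta_j\|x'-x\|\le9r/8$. It follows that
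$$r_j(x',y)\le r/8+\Delta_j\|x'-x\|\le0.35\,r.$$
A second application completes the induction, because $0.35^2<1/8$.

The iteration $x_{n+1}=\Phi_0(x_n,0)$ costs $2^k$ evaluations per step, and it satisfies $\|x_n-x^*\|\le S\|Ax_n\|\le S8^{-n}\|Ax_0\|$. ∎

## 2. Main results

**Theorem 2.1.** *There is an absolute constant $\alpha>0$ with the following property. For every admissible $K$ there are constants $M_0$ and $c$ such that, for all $M\ge M_0$:*

*(a) If $K$ meets both real half-axes, then $N(K,M)=N^g(K,M)=\infty$. Moreover, for all large $d$, a germ method that succeeds on all of $\mathcal A(K,M)$ on $\mathbb R^d$ needs at least $d/c$ queries in the worst case.*

*(b) If $K$ misses a real half-axis, then both $N(K,M)$ and $N^g(K,M)$ lie between $\exp(M^\alpha)$ and $M^{cM}$. Moreover, in every real Hilbert space, an iteration with coefficients depending only on $K$ and $M$ converges strongly to $x^*$ for every $A\in\mathcal A(K,M)$. It reaches relative error $\varepsilon\le1/2$ within $M^{cM}\log(1/\varepsilon)$ evaluations.*

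*The lower bounds already hold for $C^\infty$ mappings.*

We deduce the lower bounds from a transfer theorem. It says that the nonlinear class is as hard as linear equations whose spectrum lies in a hyperbolic neighborhood of $K$ with radius of order $\log M$.

**Theorem 2.2.** *Let $K$ be admissible. Let $Z\subset\mathbb C\setminus\{0\}$ be infinite, compact and symmetric about $\mathbb R$. Assume that every $w\in Z$ with $\operatorname{Im}w\ge0$ is $(\delta,\rho)$-near $K$, and that*
$$|f(0)|\le1.07\max_Z|f|\tag{2.1}$$
*for all real polynomials $f$ of degree at most $n$. If $M\ge2\Lambda$, with $\Lambda$ as in Lemma 1.5, then*
$$N(K,M)\ge\frac{n-1}2,\qquad N^g(K,M)\ge\frac{n-1}2.$$
*Both bounds already hold for $C^\infty$ mappings.*

**Proof.** Consider a method with $N$ queries, where $2N+2\le n$. We show that it fails on some smooth member of $\mathcal A(K,M)$.

*Step 1. A hard linear equation.* The polynomials of degree at most $n$ that are bounded by $1$ on $Z$ form an equicontinuous family. So there are $w_1,\dots,w_l\in Z$, with $\operatorname{Im}w_j\ge0$, such that
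$$\max_j|f(w_j)|\ge0.99\max_Z|f|\tag{2.2}$$
for all real $f$ of degree at most $n$. If also $f(0)=1$, then (2.1) gives $\max_j|f(w_j)|\ge0.9$. By the minimax theorem there are weights $m_j\ge0$ with sum $1$ such that $\sum_jm_j|f(w_j)|^2\ge0.81$ for all such $f$.

Let $J(s)$ be the laminate of Lemma 1.5. It acts on $\mathbb R^d$ with $d\le\Lambda l$, and its barycenter $\bar J$ is invertible. Put
$$\hat x=(\sqrt{m_1},\dots,\sqrt{m_l})\oplus0,\qquad b=\bar J\hat x,\qquad\mathcal K_j=\operatorname{span}\{b,\bar Jb,\dots,\bar J^{j-1}b\},$$
where the first component of $\hat x$ lies in $\mathbb C^l$. Then
$$\|\hat x\|=1,\qquad\operatorname{dist}(\hat x,\mathcal K_n)\ge0.9.\tag{2.3}$$
Also $\dim\mathcal K_j=j$ for $j\le n$, since otherwise $\mathcal K_n$ would be invariant under $\bar J$ and would contain $\hat x$.

For an orthogonal matrix $Q$ define
$$A_Qx=Q(\bar JQ^Tx-b).$$
Its zero is $Q\hat x$. Put $\varepsilon_1=0.1/\|\bar J^{-1}\|$. If $A\in\mathcal A(K,M)$ and $\sup\|A-A_Q\|\le\varepsilon_1$, then the zero of $A$ satisfies $\|x^*-Q\hat x\|\le0.1$. For such $A$,
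$$\|y-Q\hat x\|\ge0.8\quad\Longrightarrow\quad\|y-x^*\|\ge0.7>\tfrac12\|x^*\|.\tag{2.4}$$

*Step 2. An open set of allowed derivatives.* Let $\mathcal G$ be the compact set of all matrices $QJ(s)Q^T$. Their spectra lie in a compact set $K_0\subset\operatorname{int}K$, and $K$ is a $\Lambda$-spectral set for each of them.

Take a cycle in $\operatorname{int}K$ surrounding $K_0$. Cauchy's formula and the resolvent identity show that, for $G\in\mathcal G$ and small $E$, the spectrum of $G+E$ lies in $K$ and
$$\|f(G+E)-f(G)\|\le c'\|E\|\max_K|f|.$$
Here $c'$ is independent of $G$, $E$ and the rational function $f$. Hence, for some $\varepsilon_0>0$, the set $K$ is $M$-spectral for every matrix in the open $\varepsilon_0$-neighborhood $\mathcal U$ of $\mathcal G$.

*Step 3. Germ methods.* Put $J_*=J(0)$. We define $Q$ while the method runs, starting from any isometry on $\mathcal K_1$.

When the $i$th query $y_i$ arrives, $Q$ has been defined on $\mathcal K_{2i-1}$. Extend it isometrically to $\mathcal K_{2i}$ so that $y_i\in Q\mathcal K_{2i}$, and then arbitrarily to $\mathcal K_{2i+1}$. This determines $A_Qy_i$. Answer with the germ of
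$$x\mapsto A_Qy_i+J_*(x-y_i).\tag{2.5}$$
In the same way, arrange that the output $y$ lies in $Q\mathcal K_{2N+2}$. Since $\mathcal K_n\ne\mathbb R^d$, we can complete $Q$ to an element of $SO(d)$. By (2.3), $\|y-Q\hat x\|\ge0.9$.

It remains to realize the answers by one member of the class. Discard repeated queries, and fix smooth compactly supported functions $\chi_i$ with $\chi_i(y_j)=\delta_{ij}$. With $p$ from Lemma 1.3, put
$$\tilde Ax=A_Qx+Qp(Q^Tx)-\sum_i\chi_i(x)\,Qp(Q^Ty_i).$$
Then $\tilde Ay_i=A_Qy_i$. If $\varepsilon$ is small enough, then $\tilde A'(x)\in\mathcal U$ for all $x$, and $\sup\|\tilde A-A_Q\|\le\varepsilon_1/2$. Moreover, $\tilde A'(y_i)$ is then within $\varepsilon_0/2$ of some $QJ(s)Q^T$. Since $SO(d)$ and the parameter torus are connected, $\tilde A'(y_i)$ can be joined to $J_*$ by a path in $\mathcal U$.

We now correct the germ at each $y_i$. Translate coordinates so that $y_i=0$ and $\tilde A0=0$. Let $\chi$ be a cutoff equal to $1$ on the unit ball and supported in the ball of radius $2$. Adding $\chi(x/r)(\tilde A'(0)x-\tilde Ax)$ makes the mapping linear for $\|x\|\le r$. It changes the derivative by $O(r)$, and only for $\|x\|\le2r$.

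Next take a smooth $G:\mathbb R\to\mathcal U$ with $G(t)=\tilde A'(0)$ for $t\le0$ and $G(t)=J_*$ for $t\ge1$. For $0<\|x\|\le r$, replace the mapping by
$$x\mapsto G\Big(\eta\log\frac r{2\|x\|}\Big)x.$$
This equals $\tilde A'(0)x$ for $\|x\|\ge r/2$ and $J_*x$ near $0$. Its derivative is within $\eta\sup\|G'\|$ of the compact set $G(\mathbb R)\subset\mathcal U$.

For small $r$ and $\eta$ we obtain a smooth $A\in\mathcal A(K,M)$ that has the germs (2.5) and satisfies $\sup\|A-A_Q\|\le\varepsilon_1$. By (2.4), the method fails on $A$.

*Step 4. Randomized methods on affine mappings.* Replace the laminate by the direct sum of $r$ copies, acting on $\mathbb R^d\otimes\mathbb R^r$. Keep the notation $\bar J$, and place $\hat x$, $b$ and $\mathcal K_j$ in the first copy $\mathbb R^d\otimes e_1$. Then (2.3), (2.4) and Step 2 remain valid, with a new $\varepsilon_0$.

Let $Q$ be a Haar distributed orthogonal matrix. We claim that, if $r$ is large, the output $y$ of every randomized method with $N$ queries to $A_Q$ satisfies
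$$\Pr\big(\|y-Q\hat x\|\ge0.8\big)\ge0.9.\tag{2.6}$$

Reveal $Q$ gradually. At any time it is known on a subspace $E$. Conditionally on the past, its restriction to $E^\perp$ is a uniformly distributed isometry onto $(QE)^\perp$.

Given a query $y_i$, first reveal $Q^Ty_i$. Its component in $E^\perp$, if nonzero, has a uniformly distributed direction. We may generate this direction by projecting a fresh standard Gaussian vector $g_i$ onto $E^\perp$. Then reveal $Q$ on $\bar JQ^Ty_i-b$, which gives the answer. Treating the output as one more point, we find by induction that
$$Q^Ty\in\mathcal K_N+\operatorname{span}\{\bar J^jg_i:j\ge0,\ 1\le i\le N+1\}.$$

Regard each $g_i$ as a $d\times r$ matrix, and let $F\subset\mathbb R^r$ be the span of all their rows. All the vectors $\bar J^jg_i$ lie in $\mathbb R^d\otimes F$. Projecting onto $\mathbb R^d\otimes F^\perp$ and using (2.3), we get
$$\|y-Q\hat x\|\ge0.9\,\|P_{F^\perp}e_1\|.$$
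By rotational invariance, $\mathbb E\|P_Fe_1\|^2\le d(N+1)/r$. Markov's inequality gives (2.6) for large $r$. Fix such an $r$.

*Step 5. Hiding the oscillations.* Let $f_1,f_2,\dots$ enumerate the products of the monomials with $e^{-\|x\|^2}$. Put
$$\psi(x)=\sum_ja_jf_j(x)\,\xi_j,$$
where the $\xi_j$ are independent standard Gaussian vectors, independent of $Q$. Choose $a_j>0$ so small that $\psi$ is almost surely smooth and that, with probability at least $0.95$,
$$\sup\|\psi\|\le\varepsilon_1/2,\qquad\sup\|\psi'\|\le\varepsilon_0/2.\tag{2.7}$$
Polynomials interpolate arbitrary data. Hence the values of $\psi$ at finitely many distinct points have a nondegenerate joint Gaussian law.

We may assume that the method makes exactly $N$ distinct queries, whatever answers it receives. Running it on $A_Q+\psi$ is itself a randomized method for $A_Q$, so (2.6) applies to that run. We compare it with the run on
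$$A^\varepsilon x=A_Qx+\psi(x)+Qp_\varepsilon(Q^Tx),$$
where $p_\varepsilon$ is given by Lemma 1.3.

Fix $Q$ and the random seed of the method. The query $y_i$ is then a function of the earlier answers $u_1,\dots,u_{i-1}$. Multiplying the successive conditional densities, we find that $(u_1,\dots,u_N)$ has the density
$$\phi_{y_1,\dots,y_N}\Big(\big(u_i-A_Qy_i-Qp_\varepsilon(Q^Ty_i)\big)_{i\le N}\Big),$$
where $\phi_{y_1,\dots,y_N}$ is the continuous density of the values of $\psi$ at the fixed points $y_1,\dots,y_N$.

As $\varepsilon\to0$, this expression converges, for every $(u_1,\dots,u_N)$, to the density of the answers for $A_Q+\psi$. By Scheffé's lemma, the laws converge in total variation. Integrating over $Q$ and the seed, we conclude that for small $\varepsilon$ the output on $A^\varepsilon$ satisfies $\|y-Q\hat x\|\ge0.8$ with probability at least $0.85$.

Take also $\varepsilon<\min(\varepsilon_0,\varepsilon_1)/2$. On the event (2.7), we have $A^\varepsilon\in\mathcal A(K,M)$ and $\sup\|A^\varepsilon-A_Q\|\le\varepsilon_1$. By (2.4), with probability at least $0.8$ the mapping belongs to the class and the method fails on it. Thus there is a smooth member of the class on which the failure probability is at least $0.8$. ∎

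**Proof of Theorem 2.1.** Fix a hyperbolic disc $B(w_0,\delta)\subset K$ with $\delta\le1$.

First, suppose that $K$ meets both half-axes. Choose real points $a_-<0<a_+$ in $\operatorname{int}K$, and let $Z$ be the circle with diameter $[a_-,a_+]$. The points of its closed upper half that lie outside $\operatorname{int}K$ form a compact subset of $\mathbb H$. So all points of this half are $(\delta,\rho)$-near $K$, for some $\rho$ depending only on $K$.

By the maximum principle, (2.1) holds for every $n$. Theorem 2.2 gives $N(K,M)=N^g(K,M)=\infty$ for $M\ge2\Lambda$.

By Lemma 1.2, $O(n)$ equally spaced points suffice in (2.2). Steps 1–3 above therefore take place in dimension $O(\Lambda n)$. Adjoining a constant block $a_+I$ extends them to every larger dimension. This proves (a).

Next, let $K$ be any admissible set, and take $Z=Z(k,2)$. Its points in $\mathbb H$ have modulus in $[1,2]$ and imaginary part at least $\sin(1/k)$. They are therefore $(\delta,\rho)$-near $K$ with $\rho=\log k+O_K(1)$. Lemma 1.6 and Theorem 2.2 give
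$$\min\{N(K,M),N^g(K,M)\}\ge\tfrac12\big(\lfloor2^k/100\rfloor-1\big)\qquad\text{whenever }M\ge c_1k^\beta,$$
where $c_1$ depends only on $K$. Taking the largest even $k$ allowed, we obtain the lower bound in (b) for large $M$, with $\alpha=1/(2\beta)$.

Finally, suppose that $K$ misses a half-axis. Replacing $A$ by $-A$ if necessary, we may assume that $K\cap(-\infty,0]=\emptyset$. Apply the definition of a spectral set to the functions $z$ and $1/(z+t)$, $t\ge0$. This gives the hypotheses of Lemma 1.7 with $L=S=c_2M$, where $c_2$ depends only on $K$. That lemma yields the remaining assertions of (b). ∎

We give three consequences. The first concerns fixed points of mappings whose derivatives have geometrically decaying powers.

**Corollary 2.1.** *Consider the $C^1$ mappings $T:H\to H$ with*
$$\|T'(x)^k\|\le M2^{-k},\qquad\forall x\in H,\ k\ge0.$$
*Each has a unique fixed point. For all sufficiently large $M$, and in either model, the optimal dimension-free number of queries that halves the distance to it lies between $\exp(M^\alpha)$ and $M^{O(M)}$. For affine $T$, $\lceil\log_22M\rceil$ Picard steps suffice.*

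**Proof.** Let $K=\{|z-1|\le1/2\}$. If $A\in\mathcal A(K,M)$, then $T=I-A$ satisfies the hypothesis, so Theorem 2.1 gives the lower bound. Conversely, for any $T$ as above, the Neumann series shows that $A=I-T$ satisfies the hypotheses of Lemma 1.7 with $L=S=2M$. Lemmas 1.1 and 1.7 give existence, uniqueness and the upper bound. The last assertion is immediate. ∎

The second consequence shows that $M$ enters the exponent of the condition number, however thin a sector contains the spectrum.

**Corollary 2.2.** *Let $0<\theta<\pi/2$, $\kappa\ge16$ and $K=\{z:1\le|z|\le\kappa,\ |\arg z|\le\theta\}$. If $M\ge M_0(\theta)$, then both $N(K,M)$ and $N^g(K,M)$ lie between*
$$\kappa^{M^\alpha}\qquad\text{and}\qquad(M\kappa)^{O(M)}.$$
*For affine mappings, $O_\theta(\kappa\log M)$ evaluations suffice.*

**Proof.** Take $Z=2Z(k,\kappa/4)$. For $2\le r\le\kappa/2$, the set $K$ contains $B(re^{i\theta/2},\delta)$, with $\delta$ depending only on $\theta$. Dilations are hyperbolic isometries. Hence every point of $Z\cap\mathbb H$ is $(\delta,\rho)$-near $K$ with $\rho=\log k+O_\theta(1)$.

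By Lemma 1.6, Theorem 2.2 applies with $n=\lfloor\kappa^{k/2}/100\rfloor$ whenever $M\ge c_\theta k^\beta$. This proves the lower bound.

The upper bound is Lemma 1.7 with $L=M\kappa$ and $S=\sqrt2M$. For affine mappings use the iteration $x\mapsto x-tAx$ with $t=\kappa^{-1}\cos\theta$, for which $|1-tz|^2\le1-\kappa^{-1}\cos^2\theta$ on $K$. ∎

The third consequence shows that the restriction $M\ge M_0$ in Theorem 2.1(a) cannot be dropped. Dimension-free solvability can be lost at a finite value of $M$, although the affine problem is solvable for every $M$. The iteration used is a finite-difference scheme of the kind proposed in [2]. For gradient mappings with uniformly nondegenerate Hessians, see [14]; we claim no novelty in that case.

**Corollary 2.3.** *Let $K$ be the union of the closed discs of radius $1/20$ centered at $1$ and $-1$. Then $N(K,1.05)<\infty$, whereas $N(K,M)=\infty$ for all sufficiently large $M$.*

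**Proof.** Only the first assertion needs proof. Let $A\in\mathcal A(K,1.05)$ and $J=A'(x)$. Then $\|J^{\pm1}\|\le10/9$ and $\|J-J^{-1}\|\le0.12$. The singular value decomposition gives $\|J^T-J^{-1}\|\le0.22$. With $m=0.9$ and $L=10/9$, we therefore have
$$\|J-J^T\|\le m/2,\qquad m\|x-y\|\le\|Ax-Ay\|\le L\|x-y\|.$$
Put $\eta=m/(20L^2)$ and $h=\eta/(24L)$, and consider
$$g(x)=\frac{A(x+\eta Ax)-Ax}\eta,\qquad x_{n+1}=x_n-hg(x_n).$$

By the contraction principle and the implicit function theorem, the equation $a=\int_0^1A(x+\sigma\eta a)\,d\sigma$ defines a $C^1$ function $a(x)$. It satisfies $\|a-Ax\|\le\eta L\|a\|/2$. Let $\Psi=\|a\|^2/2$ and $E_j=\int_0^1\sigma^jA'(x+\sigma\eta a)\,d\sigma$. Then
$$\nabla\Psi=E_0^T(I-\eta E_1^T)^{-1}a,\qquad\|\nabla\Psi-E_0a\|\le(m/2+\eta L^2)\|a\|.$$
The vector $E_0a=(A(x+\eta a)-Ax)/\eta$ has norm at least $m\|a\|$, and it lies within $m\|a\|/40$ of $g$. Consequently
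$$\|g\|\ge0.975\,m\|a\|,\qquad\|\nabla\Psi-g\|\le0.6\|g\|.$$

Since $g$ is $3L/\eta$-Lipschitz, it stays within $\|g(x_n)\|/8$ of $g(x_n)$ on the segment $[x_n,x_{n+1}]$. Hence $\|\nabla\Psi-g(x_n)\|\le0.8\|g(x_n)\|$ on this segment, and
$$\Psi(x_{n+1})\le\Psi(x_n)-0.2h\|g(x_n)\|^2\le(1-hm^2/3)\Psi(x_n).$$
As $\Psi(x)$ is comparable to $\|x-x^*\|^2$ with absolute constants, the assertion follows. ∎

**Remark 2.1.** In the presence of a constraint, spectral information can be useless even for affine mappings. Let $U$ be any $d\times d$ matrix with $\|U\|\le1$, and put
$$J=I+\begin{pmatrix}U-I&I-U\\U-I&I-U\end{pmatrix}.$$
Then $(J-I)^2=0$ and $\|J-I\|\le4$, so $\{|z-1|\le1/2\}$ is a $9$-spectral set for $J$. Yet the variational inequality for $z\mapsto Jz-(b,0)$ over $\mathbb R^d\times\{0\}$ is the arbitrary linear system $Ux=b$.

**Remark 2.2.** The proof gives no useful numerical value of $\alpha$ or $M_0$. In case (b) it shows that $\log\log N(K,M)$ is of order $\log M$, but it does not determine the best exponent. The hard mappings oscillate rapidly, so our lower bounds say nothing about classes with a prescribed bound on $A''$.

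## References

[1] A. Alacaoglu, D. Kim, S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity*, Proc. ICML, 2024.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, Proc. AISTATS, 2020; arXiv:2001.00602.

[3] N. E. Barabanov, *On the Kalman problem*, Siberian Math. J. 29 (1988), 333–341.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, *Query lower bounds for log-concave sampling*, Proc. FOCS, 2023.

[5] A. Cima, A. van den Essen, A. Gasull, E. Hubbers, F. Mañosas, *A polynomial counterexample to the Markus–Yamabe conjecture*, Adv. Math. 131 (1997), 453–457.

[6] M. Eiermann, W. Niethammer, R. S. Varga, *A study of semiiterative methods for nonsymmetric systems of linear equations*, Numer. Math. 47 (1985), 505–533.

[7] Yu. L. Gaponenko, *The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator*, USSR Comput. Math. Math. Phys. 26 (1986).

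[8] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[9] U. Jang, E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947.

[10] F. John, *Rotation and strain*, Comm. Pure Appl. Math. 14 (1961), 391–413.

[11] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992), 153–175.

[12] R. Plastock, *Homeomorphisms between Banach spaces*, Trans. Amer. Math. Soc. 200 (1974), 169–183.

[13] X. Qin, S. M. Kang, Y. Su, M. Shang, *Strong convergence of an iterative method for variational inequality problems and fixed point problems*, Arch. Math. (Brno) 45 (2009), 147–158.

[14] H. Su, L. Zhang, J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946.

[15] D. Spring, *Convex Integration Theory*, Birkhäuser, 1998.
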